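\documentclass[aps,amsmath,amssymb,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{The Exact Range of Equitable Payoffs in the Large Multi-Proposer-Multi-Responder Ultimatum Game with Deterministic Offers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent The Multi-Proposer-Multi-Responder Ultimatum Game yields two candidate fairness thresholds, 31.8\% and 36.8\% of the reward, provided that responders always use their evolutionarily stable strategy. We determine what remains of these thresholds when responders may play any Nash equilibrium. For any number of proposers and at least 100 responders, we prove that in every subgame-perfect equilibrium with deterministic offers, one of the two roles earns on average at least $\theta=0.2743\ldots$, and we construct equilibria showing that $\theta$ is best possible. In the limit of many responders, the payoffs of such equilibria in which both roles earn the same fill exactly the interval $[\theta,1/2]$. For independently randomised offers we obtain an asymptotic lower bound of 24.5\%. The threshold of 36.8\% has no such counterpart, since in asymptotically balanced groups every share is a limit of equilibrium payoffs. Finally, in large games, unlimited proposer competition guarantees responders an average share of exactly $1-1/e$.
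\end{abstract}

\maketitle

\section*{Introduction}
In the Ultimatum Game (UG) of G\"uth et al.~\cite{guth}, a proposer names a division of a reward, and a responder either takes it or leaves both players empty-handed. Subgame perfection awards the responder essentially nothing, whereas laboratory offers average about 40\% (see Oosterbeek et al.~\cite{oosterbeek}). The division also depends strongly on competition. For instance, Roth et al.~\cite{roth} observed that proposers who compete for a single responder give away almost the whole reward.

Krakovsk\'a, Hanel and Broom~\cite{khb} placed competition on both sides. In their Multi-Proposer-Multi-Responder (MPMR) UG, $K$ proposers announce offers, each of $L$ responders approaches one of them, and every proposer who is approached trades with one visitor. From the large-group limit they obtain two estimates of a fair share. With equally many proposers and responders, a responder earns $1/e\approx36.8\%$. If instead the group sizes adjust until the two roles pay equally well, everybody earns about 31.8\%.

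Both numbers rest on a selection among the responders' equilibria. A single set of offers can admit a continuum of Nash equilibria, and the general analysis in~\cite{khb} keeps only the evolutionarily stable strategy (ESS) of an infinite, well-mixed population. Members of a community who can tell one another apart need not all use the same strategy. It is therefore natural to ask how much of either threshold follows from subgame perfection alone.

The same game, with prices in place of offers, is the basic model of directed search (see Peters~\cite{peters}, Montgomery~\cite{montgomery} and the survey by Wright et al.~\cite{wright}). Burdett, Shi and Wright~\cite{bsw} computed its symmetric equilibrium, and Kim and Camera~\cite{kim} proved uniqueness of symmetric equilibrium with heterogeneous sellers. The earlier result closest to ours is the observation in~\cite{bsw} that two sellers and two buyers have a continuum of further equilibria, in which the buyers answer a deviation by changing the equilibrium they play. Our constructions use this idea. Later work has largely sought grounds for selecting among equilibria, such as buyer heterogeneity (Coles and Eeckhout~\cite{coles}), monotone buyer strategies (Bland and Loertscher~\cite{bland}) or a random number of players (Norman~\cite{norman}). We are not aware of earlier sharp payoff bounds for large groups that allow both unequal offers and arbitrary responder equilibria.

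In this paper, we prove such bounds and find that the two thresholds behave very differently. The equal-payoff threshold is surprisingly robust from below. With deterministic offers and at least 100 responders it cannot fall under $\theta\approx27.4\%$, whatever the number of proposers and whichever equilibria the responders play. Conversely, every value from $\theta$ to 50\% is attained in the limit. For the balanced threshold, subgame perfection alone gives no restriction at all in the limit.

The paper proceeds as follows. In The Model we fix the notation and recall the ESS solution. In Identical Offers we characterise the equilibria with a common offer for $K>L$ and build our examples. The matching lower bounds are the subject of Arbitrary Offers. We interpret the results in the Discussion and list what remains open in the Conclusions. The formal theorems and the remaining proofs are in the Supplementary Information.

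\section*{The Model}
There are $K\ge2$ proposers and $L\ge2$ responders. First, the proposers simultaneously choose offers $s_1,\dots,s_K\in[0,1]$. Having seen all offers, responder $l$ selects proposer $i$ with probability $p_{li}$, independently of the other responders, and rejects all offers with probability $1-\sum_ip_{li}$. A selected proposer keeps $1-s_i$ and pays $s_i$ to one visitor, drawn uniformly at random. Everyone else receives zero.

Proposer $i$ is selected with probability $q_i=1-\prod_l(1-p_{li})$ and earns $(1-s_i)q_i$. If $N$ counts the responders other than $l$ who select $i$, then by selecting $i$ responder $l$ earns $s_iW_{li}$, where
\begin{equation}\label{eq:W}
W_{li}=\mathbb E\,\frac1{1+N}=\int_0^1\mathbb E\,(1-y)^N\,dy=\int_0^1\prod_{k\ne l}(1-p_{ki}y)\,dy\ .
\end{equation}
The average payoffs in the two roles are
\begin{equation*}
\Pi_P=\frac1K\sum_{i=1}^K(1-s_i)q_i\ ,\qquad \Pi_R=\frac1L\sum_{i=1}^Ks_iq_i\ .
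\end{equation*}

A subgame-perfect equilibrium (SPE) specifies the offers, together with a Nash equilibrium of the responders for every offer vector, such that no proposer gains by changing their offer. As in~\cite{khb}, offers are deterministic unless we say otherwise. When we allow \emph{randomised offers}, the proposers draw them independently, the responders' strategies are measurable functions of the offers, and $\Pi_P,\Pi_R$ denote expectations.

We call an SPE \emph{equitable} if $\Pi_P=\Pi_R$, and we call this common value its equitable payoff. The expected number of trades satisfies
\begin{equation}\label{eq:trades}
K\Pi_P+L\Pi_R=\sum_iq_i\le\min\{K,L\}\ ,
\end{equation}
so an equitable payoff is at most $1/2$.

Throughout, we use
\begin{equation*}
\rho=1-\frac1e\qquad\text{and}\qquad D(u)=1-u+u\ln u\ ,\quad u\in[0,1]\ .
\end{equation*}
Since $D'(u)=\ln u$, the function $D$ is convex and decreases strictly from $D(0)=1$ to $D(1)=0$. It is familiar from directed search as the best profit of a seller whose customers can obtain $u$ elsewhere~\cite{montgomery,wright}. Under the ESS, with $K=cL$ and $L\to\infty$, the equilibrium payoffs of~\cite{khb} can be written as
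\begin{equation}\label{eq:ess}
\Pi_R\to e^{-1/c}\ ,\qquad \Pi_P\to D(e^{-1/c})\ .
\end{equation}
The threshold of 36.8\% is the case $c=1$, and the threshold of 31.8\% is the fixed point of $D$.

\section*{Identical Offers}
In this section all proposers make the same offer $s\in(0,1)$. This case supplies the equilibria that attain our bounds on equitable payoffs.

\subsection*{Responders' Strategy}
If all other responders select a proposer with probability $p$, then~\eqref{eq:W} equals
\begin{equation*}
\varphi_L(p)=\int_0^1(1-py)^{L-1}dy=\frac{1-(1-p)^L}{Lp}\ ,
\end{equation*}
which decreases strictly from $\varphi_L(0)=1$ to $\varphi_L(1)=1/L$. We need three kinds of responder equilibria.

In the \emph{uniform profile}, every responder selects every proposer with probability $1/K$. This is the ESS, and $q_i=1-(1-1/K)^L$.

In the \emph{$n$-block profile}, defined for $K=L+1$ and $1\le n\le L$, a block of $n$ responders mixes uniformly over $n+1$ proposers. The other $L-n$ responders are paired with the other $L-n$ proposers. A paired responder earns $s$, which is the most possible. A block member meets on average fewer than one rival, so by Jensen's inequality they earn at least $s/2$. Joining a pair would give them exactly $s/2$. The profile is therefore a Nash equilibrium. Paired proposers have $q_i=1$, and those in the block have $q_i=1-(1+1/n)^{-n}\ge1/2$.

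The \emph{fallback profile} is played when $K>L$ and one proposer has changed their offer to $t$. Each responder is assigned a different non-deviating proposer as a fallback. They select the deviator with probability $p$ and their fallback otherwise, where
\begin{equation*}
p=0\ \text{ if } t\le s\ ,\qquad t\varphi_L(p)=s\ \text{ if } s<t<Ls\ ,\qquad p=1\ \text{ if } t\ge Ls\ .
\end{equation*}
One's own fallback pays exactly $s$, any other non-deviating proposer pays at most $s$, and the deviator pays $t\varphi_L(p)$. Hence this is a Nash equilibrium in all three cases.

\subsection*{Proposers' Strategy}
Against the fallback profile, the deviator earns $(1-t)(1-(1-p)^L)\le1-(1-p)^L-Lsp$. Maximising the right-hand side over $p$ gives $(1-p)^{L-1}=s$ and the bound
\begin{equation}\label{eq:DL}
D_L(s):=\max_{p\in[0,1]}\left[1-(1-p)^L-Lsp\right]=1-s+(L-1)s\left(s^{\frac1{L-1}}-1\right).
\end{equation}
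The functions $D_L$ are decreasing and converge pointwise to the continuous function $D$, so the convergence is uniform on $[0,1]$.

No other response is a stronger deterrent. In Theorem~\ref{thm:common} (see the Supplementary Information) we show that, for $K>L$, a common offer $s$ followed by a given responder equilibrium is the outcome of an SPE if and only if
\begin{equation}\label{eq:criterion}
(1-s)\min_iq_i\ge D_L(s)\ .
\end{equation}

Now take $s=L/(K+L)$. Then $\Pi_P=\Pi_R=\sum_iq_i/(K+L)$, so any SPE with this common offer is equitable. Fix $\lambda\in(0,1)$, let $K=\lceil L/\lambda\rceil$ and use the uniform profile. As $L\to\infty$, the two sides of~\eqref{eq:criterion} tend to
\begin{equation*}
v(\lambda):=\frac{1-e^{-\lambda}}{1+\lambda}\qquad\text{and}\qquad D\!\left(\frac\lambda{1+\lambda}\right)=\frac{1-\lambda\ln(1+1/\lambda)}{1+\lambda}\ .
\end{equation*}
Since $\lambda\ln(1+1/\lambda)$ increases and $e^{-\lambda}$ decreases, these expressions agree at exactly one point $\lambda_0$, and the first is larger beyond it. The constants of this paper are defined by
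\begin{equation}\label{eq:constants}
\lambda_0\ln\left(1+\frac1{\lambda_0}\right)=e^{-\lambda_0}\ ,\qquad u_0=\frac{\lambda_0}{1+\lambda_0}\ ,\qquad \theta=v(\lambda_0)=D(u_0)\ .
\end{equation}
Numerically, $\lambda_0\approx0.5574$, $u_0\approx0.3579$ and $\theta=0.2743\ldots$. For every $\lambda\in(\lambda_0,1)$ and all large $L$ we obtain an equitable SPE, with payoff tending to $v(\lambda)$. By continuity, these limits cover the interval $(\theta,\rho/2)$. As an example, for $K=200$ and $L=112$ the two sides of~\eqref{eq:criterion} are approximately $0.2754$ and $0.2749$, so this game has an equitable payoff of about $27.5\%$.

Larger payoffs come from block profiles. Let $K=L+1$, keep $s=L/(K+L)$ and let $n/L\to\alpha\in[0,1]$. The left-hand side of~\eqref{eq:criterion} is at least $1/4$, while the right-hand side tends to $D(1/2)<0.16$. For large $L$ we again have an equitable SPE, and its payoff tends to $(1-\alpha/e)/2$. These limits cover $[\rho/2,1/2]$.

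\section*{Arbitrary Offers}
Unequal offers create many more equilibria. High offers can hold several responders each and so strengthen the threat against a deviator, while low offers can pull down the responders' average. We show that none of this produces an equitable payoff below $\theta$ when $L\ge100$.

\subsection*{Responders' Strategy}
We do not need to list the responders' equilibria, because a few inequalities hold in all of them. Fix any offers and any Nash equilibrium of the subgame, and let $w$ be the smallest expected payoff of a responder. Define
\begin{equation*}
\Lambda(q)=\int_0^1(1-q)^y\,dy=\frac{q}{-\ln(1-q)}\ ,
\end{equation*}
which decreases continuously and strictly from $\Lambda(0)=1$ to $\Lambda(1)=0$. Then, for every $i$,
\begin{subequations}
\begin{align}
s_i\Lambda(q_i)&\le w\ ,\label{eq:a}\\
s_i&\ge w\quad\text{whenever } q_i>0\ ,\label{eq:b}\\
\textstyle\sum_j s_jq_j&\ge Lw\ .\label{eq:c}
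\end{align}
\end{subequations}
To see~\eqref{eq:a}, insert Bernoulli's inequality $1-py\ge(1-p)^y$ into~\eqref{eq:W}. This gives $W_{li}\ge\Lambda(q_i)$ for every $l$, so the worst-off responder could earn at least $s_i\Lambda(q_i)$ by selecting $i$. (This comparison with Poisson arrivals is in the spirit of Hoeffding~\cite{hoeffding}.) For~\eqref{eq:b}, a responder who selects $i$ with positive probability has equilibrium payoff $s_iW_{li}\le s_i$. In~\eqref{eq:c}, the left-hand side is the sum of the responders' payoffs.

For $u\in(0,1)$, let
\begin{equation*}
S(u)=\sum_{i:\,s_i\ge u}s_i
\end{equation*}
be the total value of the offers that reach the level $u$. We claim that
\begin{equation}\label{eq:cover}
\sum_is_iq_i\ge\rho\,\min\{Lu,\,S(u)\}\ .
\end{equation}
If $w\ge\rho u$, this follows from~\eqref{eq:c}. If $w<\rho u$, then by~\eqref{eq:a} every offer $s_i\ge u$ has $\Lambda(q_i)<\rho=\Lambda(\rho)$. Hence $q_i>\rho$ for all these offers, and the claim follows again. The constant $\rho$ is well known from efficiency bounds for covering games with fixed prizes (see Gairing~\cite{gairing}).

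\subsection*{Proposers' Strategy}
A proposer can be held to a low payoff only if the other offers are good enough to retain nearly all responders. To quantify this, for $u\in(0,1)$ we consider the \emph{test offer}
\begin{equation*}
t(u)=\frac{u\ln(1/u)}{1-u}\in(0,1)\ ,\qquad\text{for which}\qquad t(u)\Lambda(1-u)=u\quad\text{and}\quad(1-t(u))(1-u)=D(u)\ .
\end{equation*}
Suppose that proposer $j$ switches to $t(u)$ and earns at most $D(u)$ in some Nash equilibrium of the resulting subgame. Mark the quantities of that equilibrium with a prime. Then $q_j'\le1-u$, so~\eqref{eq:a} gives $w'\ge t(u)\Lambda(1-u)=u$. By~\eqref{eq:b}, no offer below $u$ is selected, and by~\eqref{eq:c}, $Lu\le S(u)+t(u)(1-u)$, where $S(u)$ refers to the original offers. We have shown that
\begin{equation}\label{eq:test}
\text{the test offer earns at most } D(u)\quad\Longrightarrow\quad S(u)\ge u\left(L-\ln\frac1u\right).
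\end{equation}

In an SPE, the premise holds as soon as one proposer earns at most $D(u)$. Together,~\eqref{eq:cover} and~\eqref{eq:test} therefore say that if a proposer does badly, the responders must do well. In Theorem~\ref{thm:tradeoff} we deduce that every limit $(P,R)$ of SPE payoffs $(\Pi_P,\Pi_R)$ as $L\to\infty$ satisfies
\begin{equation}\label{eq:tradeoff}
R\ge\rho\,D^{-1}(P)\ ,
\end{equation}
even if offers are randomised. Under the ESS we have $R=D^{-1}(P)$ by~\eqref{eq:ess}. At a given proposer payoff, dropping the refinement thus costs the responders at most a factor $\rho$, and this factor cannot be improved.

Setting $P=R$ in~\eqref{eq:tradeoff} gives a lower bound of 24.5\%. To reach the sharp constant we must use the fact that \emph{every} proposer has to be deterred from deviating. This leads to our main result, Theorem~\ref{thm:main}: for all $K\ge2$ and $L\ge100$, every SPE with deterministic offers satisfies
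\begin{equation*}
\max\{\Pi_P,\Pi_R\}\ge\theta\ .
\end{equation*}
Combined with the examples above, it shows that the limiting equitable payoffs form exactly the interval $[\theta,1/2]$ (Theorem~\ref{thm:range}).

\section*{Discussion}
The estimate of 31.8\% in~\cite{khb} combines two ideas: that people move between roles until both pay the same, and that responders follow the ESS. Our results separate their contributions. In large groups with deterministic offers, the first idea and subgame perfection already force a share of 27.4\%. Evolutionary stability adds a little over four percentage points to this floor. Its larger effect is to exclude coordination, which could raise the equitable payoff as far as 50\%.

The equilibria that approach the floor look quite ordinary. All proposers offer about 35.8\%, and all responders choose uniformly at random, just as the ESS prescribes for equal offers. Only the response to a deviation differs. Yet there are $1/\lambda_0\approx1.79$ proposers per responder, compared with $0.872$ in~\cite{khb}. The prediction that proposers form the minority thus depends on behaviour that is never seen in equilibrium.

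Several experimental figures discussed in~\cite{khb} lie in $[\theta,1/2]$, including the mean Dictator Game offer of 28\%~\cite{engel}, the mean minimal acceptable offer of 30.8\%~\cite{solnick} and the mean UG offer of 40\%~\cite{oosterbeek}. They are compatible with equity between the roles, but for the same reason they say little about which equilibrium responders select.

The estimate of 36.8\% depends entirely on the selection. With $K=L$ large enough, any fixed share in $(0,0.88]$ is paid in some SPE, and with $K/L\to1$ every share in $[0,1]$ is a limit of SPE payoffs (Proposition~\ref{prop:balanced}). A proportional surplus of proposers does protect the responders. If $K/L\to c>1$, then $P\le1/c$ by~\eqref{eq:trades}, so~\eqref{eq:tradeoff} gives $R\ge\rho D^{-1}(1/c)>0$. This protection is limited, however. As $K/L\to\infty$, the ESS payoff in~\eqref{eq:ess} approaches the whole reward, whereas the share guaranteed across all SPE tends to exactly $\rho\approx63.2\%$ (Theorem~\ref{thm:tradeoff}).

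\section*{Conclusions}
We have determined how far the fairness thresholds of the large MPMR UG extend beyond evolutionarily stable responders. With deterministic offers, the equitable threshold widens to the interval from 27.4\% to 50\%, and both ends are sharp. The balanced threshold widens to the whole unit interval.

Some questions remain open. For randomised offers we have only located the smallest limiting equitable payoff between 24.5\% and $\theta$. We have not decided whether Theorem~\ref{thm:main} holds for fewer than 100 responders. Lastly, our responders randomise independently, and~\eqref{eq:a} relies on this, so a correlating device would need a different argument.

\clearpage
\begin{center}\large\textbf{Supplementary Information}\end{center}

Here we state the results formally and complete their proofs. The first section treats identical offers. The second proves the lower bounds, first for randomised offers and then, with the sharp constant, for deterministic ones. Whenever we construct an SPE, we describe play only at the equilibrium offers and after a deviation by a single proposer. In all other subgames the responders play an arbitrary Nash equilibrium.

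\section*{Identical Offers}
We begin by showing that the fallback profile is an optimal deterrent.

\begin{theorem}\label{thm:common}
Consider the MPMR UG with $K>L\ge2$. Let all offers equal $s\in(0,1)$, and take a Nash equilibrium of this subgame with selection probabilities $q_1,\dots,q_K$. It is the outcome of an SPE if and only if $(1-s)\min_iq_i\ge D_L(s)$.
\end{theorem}
\begin{proof}
The fallback profile holds any deviator to at most $D_L(s)$, so the condition is sufficient. For necessity we exhibit an offer that earns at least $D_L(s)$ against every responder equilibrium.

Let $p^*=1-s^{1/(L-1)}$ be the maximiser in~\eqref{eq:DL}, and put $q^*=1-(1-p^*)^L$ and $t=s/\varphi_L(p^*)$. Then $(1-t)q^*=D_L(s)>0$, so $t<1$. Suppose that one proposer deviates to $t$, and that responder $k$ selects them with probability $p_k$ in the ensuing equilibrium. It suffices to show that $\prod_k(1-p_k)\le(1-p^*)^L$.

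Let $l$ be a responder with the largest $p_l$. If $p_l=1$, the claim is immediate. Otherwise $l$ also uses an action that pays at most $s$, so selecting the deviator pays $l$ at most $s$. Let $1-\bar p$ be the geometric mean of the numbers $1-p_k$, $k\neq l$. Since $1-p_ky=(1-y)+y(1-p_k)$, H\"older's inequality gives
\[\prod_{k\ne l}(1-p_ky)\ge\big((1-y)+y(1-\bar p)\big)^{L-1}=(1-\bar py)^{L-1}\ .\]
By~\eqref{eq:W}, $t\varphi_L(\bar p)\le s=t\varphi_L(p^*)$, and hence $\bar p\ge p^*$. As $p_l\ge\bar p$, we conclude that
\[\prod_k(1-p_k)=(1-p_l)(1-\bar p)^{L-1}\le(1-p^*)^L\ .\qedhere\]
\end{proof}

The next proposition shows that balance between the two groups does not restrict the responders' share. Its first part carries the threat used in~\cite{bsw} over to large groups.

\begin{prop}\label{prop:balanced}
Fix $r\in(0,1)$, and let $K=L$ if $r\le0.88$ and $K=L+1$ otherwise. For all sufficiently large $L$ there is an SPE in which every responder earns $r$. Consequently, every number in $[0,1]$ is a limit of SPE payoffs $\Pi_R$ with $L\to\infty$ and $K/L\to1$.
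\end{prop}
\begin{proof}
All proposers offer $r$. For $r>0.88$, use the $1$-block profile, in which every responder earns $r$ and $\min_iq_i=1/2$. From $\ln r\le r-1$ we get $D(r)\le(1-r)^2<(1-r)/2$, so Theorem~\ref{thm:common} applies for large $L$.

For $r\le0.88$, pair the responders with the proposers, so that each proposer earns $1-r$. After a deviation, the responders play a symmetric Nash equilibrium, which exists because the subgame is finite and symmetric. Let $w$ be their common payoff and $p$ the probability with which each selects the deviator. Some other proposer is selected by each responder with probability at most $1/(L-1)$, so $w\ge r\varphi_L(1/(L-1))$. The deviator's expected payment is $Lpw$, and their payoff is therefore
\[1-(1-p)^L-Lpw\le D_L\Big(r\varphi_L\big(\tfrac1{L-1}\big)\Big)\longrightarrow D(\rho r)\ .\]
The bound does not depend on the deviation. Finally, $D(\rho r)<1-r$ is equivalent to $\rho(1-\ln(\rho r))>1$. The left-hand side decreases in $r$ and exceeds $1.002$ at $r=0.88$.

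The limits $0$ and $1$ follow by a diagonal argument.
\end{proof}

\section*{Arbitrary Offers}
\subsection*{Randomised Offers}
The following theorem combines~\eqref{eq:cover} and~\eqref{eq:test} with a concentration argument.

\begin{theorem}\label{thm:tradeoff}
Consider a sequence of SPE, with possibly randomised offers and arbitrary $K\geq2$, such that $L\to\infty$ and $(\Pi_P,\Pi_R)\to(P,R)$. Then $R\ge\rho D^{-1}(P)$. In particular:
\begin{enumerate}
\item If $P=R$, then $R>0.245$.
\item If $K/L\to\infty$, then $R\ge\rho$.
\end{enumerate}
Moreover, for any sequence of games with $K>L\to\infty$, there are SPE with deterministic offers whose payoffs tend to $(0,\rho)$.
\end{theorem}
\begin{proof}
We may assume that $P<1$. Fix $0<u<D^{-1}(P)$. There is $\eta>0$ such that $\Pi_P\le(1-\eta)D(u)$ for all large $L$. Some proposer earns at most $\Pi_P$, and so would earn at most $(1-\eta)D(u)$ in expectation with the test offer $t(u)$. By Markov's inequality, with probability at least $\eta$ the other offers are such that the test offer earns at most $D(u)$. Since $u\ln(1/u)<1$, implication~\eqref{eq:test} yields
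\[\Pr\big[S(u)\ge Lu-1\big]\ge\eta\ .\]
Now $S(u)$ is a sum of independent variables with values in $[0,1]$, so its variance is at most its mean $m$. If $m<Lu-1$, Chebyshev's inequality gives $\eta\le L/(Lu-1-m)^2$. In either case,
\[m\ge Lu-1-\sqrt{L/\eta}\ .\]
Thus $m\to\infty$, and a second use of Chebyshev's inequality shows that $S(u)/m\to1$ in probability. It follows that $\mathbb E\min\{u,S(u)/L\}\to u$. Taking expectations in~\eqref{eq:cover} gives $R\ge\rho u$, and we let $u\uparrow D^{-1}(P)$.

For the first consequence, note that $D(0.3876)>0.245$ and $0.3876\rho>0.245$. If $P=R\le0.245$, then $D^{-1}(P)>0.3876$ and $R>0.245$, a contradiction. For the second,~\eqref{eq:trades} gives $\Pi_P\le L/K$, so $P=0$.

For the last claim, let $L+1$ proposers offer $1$ and the rest offer $0$, and let the responders mix uniformly over the offers of $1$. Every proposer earns zero. After any single deviation, at least $L$ other proposers still offer $1$. The responders pair off with them, which is a Nash equilibrium and leaves the deviator with zero. This is therefore an SPE, and
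\[\Pi_R=\frac{L+1}L\left(1-\Big(1+\frac1L\Big)^{-L}\right)\longrightarrow\rho\ .\qedhere\]
\end{proof}

\subsection*{Deterministic Offers}
We first record the numerical bounds that we need. Evaluating both sides of the first equation in~\eqref{eq:constants} shows that $0.5573<\lambda_0<0.5575$. As $v$ is increasing on $(0,1]$, this gives
\begin{equation}\label{eq:numbers}
\begin{gathered}
0.5726<e^{-\lambda_0}<0.5728\ ,\qquad 0.2743<\theta<0.2744\ ,\qquad 0.3578<u_0<0.3580\ ,\\
\ln(1/u_0)<1.028\ ,\qquad \theta/u_0<0.767\ .
\end{gathered}
\end{equation}
We set $\beta=1.011$. This factor will absorb the term $\ln(1/u)$ in~\eqref{eq:test}.

We also use the function
\[h(x)=\frac{x}{1-e^{-x}}=\frac1{\Lambda(1-e^{-x})}\ ,\qquad x>0\ ,\]
which increases from $1$ to $\infty$ and satisfies $\theta h(\lambda_0)=u_0$. We have $h'\le1$, because $h(x)-x=x/(e^x-1)$ is decreasing. Moreover, $h$ is convex, because $h(2z)=z+z\coth z$ and $(z\coth z)''=2(z\coth z-1)/\sinh^2z>0$.

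The key step is an inequality for a single proposer with offer $s$ and selection probability $q$. It compares their shortfall from $\theta$ with a quantity $Z$ whose sum over all proposers will be non-positive.

\begin{lemma}\label{lem:key}
Let $u_0<u\le1/2$ and $0<w\le\theta$, and put
\[\delta=\theta-D(u)>0\ ,\qquad\mu=\frac{\delta}{wD(u)}\ ,\qquad
Z(s,q)=\begin{cases}sq&\text{if } s<u\ ,\\ s\,(q-\beta\theta/u)&\text{if } s\ge u\ .\end{cases}\]
If $s,q\in[0,1]$ satisfy $s\ge w$, $s\Lambda(q)\le w$ and $(1-s)q\ge D(u)$, then
\begin{equation}\label{eq:key}
(1-s)q-\theta+\mu Z(s,q)\ge0\ .
\end{equation}
\end{lemma}
\begin{proof}
Since $(1-s)q-\theta\ge-\delta$, inequality~\eqref{eq:key} holds whenever $Z\ge wD(u)$. This settles the first two of the following three cases.

\emph{Low offers, $s<u$.} Here $s\ge w$ and $q\ge D(u)$, so $Z\ge wD(u)$.

\emph{High offers, $s\ge0.69$.} Here $\Lambda(q)\le\theta/0.69<0.398<\Lambda(0.89)$, so $q>0.89$. By~\eqref{eq:numbers},
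\begin{equation}\label{eq:high}
Z\ge0.69\,(0.89-1.011\cdot0.767)>0.079>\theta^2\ge wD(u)\ .
\end{equation}

\emph{Intermediate offers, $u\le s\le0.69$.} In this range we prove~\eqref{eq:key} from the constraint $s\Lambda(q)\le w$ alone. The left-hand side of~\eqref{eq:key} increases in $q$, so we may take the smallest admissible $q$. As $s>u_0>\theta\ge w$, this is $q=1-e^{-x}$, where $x>0$ is given by $s=wh(x)$. Then $sq=wx$, and the left-hand side becomes
\[1-e^{-x}-wx-\theta+\mu w\left(x-\frac{\beta\theta}{u}h(x)\right).\]
For fixed $u$ and $w$ this is concave in $x$, so it suffices to check the endpoints $s=0.69$ and $s=u$. At $s=0.69$ we have $q>0.89$ and $Z>0$ as in~\eqref{eq:high}, and $(1-s)q>0.31\cdot0.89>\theta$.

At $s=u$ the expression equals $G(x)$, where $h(x)=u/w$ and
\[G(x)=(1-u)(1-e^{-x})-\theta+\frac\delta{D(u)}\left(x-\frac{\beta\theta}uh(x)\right).\]
The function $G$ does not involve $w$, and it is increasing because $\beta\theta/u<1$ and $h'\le1$. Since $w\le\theta$, it remains to show that $G(x)\ge0$ at the point $x$ defined by $\theta h(x)=u$. At this point $x>\lambda_0$ and $u(1-e^{-x})=\theta x$, so
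\[G(x)=g(x)-\frac{\delta}{D(u)}(\beta-x)\ ,\qquad\text{where}\quad g(x)=1-e^{-x}-\theta(1+x)\ .\]

Suppose first that $x\ge\beta$. From $u\le1/2$ we get $1-e^{-x}\ge2\theta x$. Hence $G(x)\ge g(x)\ge\theta(x-1)>0$.

Now suppose that $x<\beta$, and write $y=x-\lambda_0>0$, so that $0<\beta-x<0.454-y$. By convexity, the slope of the chord of $h$ over $[\lambda_0,x]$ is at most
\[\frac{h(1.011)-h(0.558)}{1.011-0.558}<0.63\ .\]
Thus $u-u_0\le0.63\,\theta y$, and convexity of $D$ gives
\[\delta=D(u_0)-D(u)\le(u-u_0)\ln(1/u_0)\le0.178\,y\ ,\qquad D(u)\ge0.274-0.178\,y>0\ .\]
Furthermore, $g(\lambda_0)=0$, $g'(\lambda_0)=e^{-\lambda_0}-\theta>0.298$, and $g''>-0.574$ on $[\lambda_0,\infty)$. Hence $g(x)\ge y(0.298-0.287y)>0$. Combining these bounds,
\begin{align*}
D(u)g(x)&\ge y\,(0.274-0.178y)(0.298-0.287y)\ge y\,(0.0816-0.132y)\ ,\\
\delta(\beta-x)&\le0.178\,y\,(0.454-y)\le y\,(0.0809-0.178y)\ .
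\end{align*}
The first bound exceeds the second, so $G(x)>0$.
\end{proof}

We can now prove the main theorem by summing~\eqref{eq:key} over the proposers.

\begin{theorem}\label{thm:main}
Consider the MPMR UG with $K\ge2$ proposers and $L\ge100$ responders, and any SPE with deterministic offers. If $\Pi_R\le\theta$, then $\Pi_P\ge\theta$. In particular, $\max\{\Pi_P,\Pi_R\}\ge\theta$.
\end{theorem}
\begin{proof}
Assume that $\Pi_R\le\theta$, and let $d=\min_i(1-s_i)q_i$. If $d\ge\theta$ there is nothing to prove, so let $d<\theta=D(u_0)$.

A proposer who earns $d$ cannot earn more with a test offer. By~\eqref{eq:test},~\eqref{eq:numbers} and $L\ge100$, every $u\in(u_0,1)$ with $D(u)\ge d$ therefore satisfies
\begin{equation}\label{eq:capacity}
S(u)\ge u(L-1.028)\ge Lu/\beta\ .
\end{equation}
If $d\le D(1/2)$, then~\eqref{eq:cover} and~\eqref{eq:capacity} at $u=1/2$ give $\Pi_R\ge\rho/(2\beta)>0.31$, contrary to our assumption. Hence $d=D(u)$ for some $u\in(u_0,1/2)$, and we fix this $u$.

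Let $w$ be the smallest responder payoff at the equilibrium offers. Then $w\le\Pi_R\le\theta$. Also $w\ge\max_is_i/L>0$, because $S(u)>0$. Every proposer has $(1-s_i)q_i\ge D(u)>0$, so $q_i>0$. By~\eqref{eq:a} and~\eqref{eq:b}, each pair $(s_i,q_i)$ satisfies the hypotheses of Lemma~\ref{lem:key}. Summing~\eqref{eq:key} over $i$ gives
\[K(\Pi_P-\theta)\ge-\mu\sum_iZ(s_i,q_i)=\mu\left(\frac{\beta\theta}uS(u)-L\Pi_R\right)\ge\mu L(\theta-\Pi_R)\ge0\ ,\]
where the second inequality is~\eqref{eq:capacity}.
\end{proof}

We finish by combining the lower bound with the constructions of the main text.

\begin{theorem}\label{thm:range}
A number is the limit of the payoffs of a sequence of equitable SPE with deterministic offers, $L\to\infty$ and arbitrary $K\ge2$ if and only if it lies in $[\theta,1/2]$. In particular, the bound $\max\{\Pi_P,\Pi_R\}\ge\theta$ fails for every larger constant, however large $L$ is required to be.
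\end{theorem}
\begin{proof}
Every such limit is at least $\theta$ by Theorem~\ref{thm:main}, and at most $1/2$ by~\eqref{eq:trades}. In the main text (Identical Offers) we obtained every limit in $(\theta,\rho/2)$ from uniform profiles and every limit in $[\rho/2,1/2]$ from block profiles. The value $\theta$ is obtained by letting $\lambda\downarrow\lambda_0$ along a diagonal sequence.
\end{proof}

\end{document}
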